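# Tight Bounds for Hybrid Time Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid forecasting model fits one predictor to all $T$ time steps of $m$ interacting series. Kuznetsov and Mariet bounded its generalization gap by the smaller of two terms, one decaying in $m$ and the other in $T$. We determine how far this bound can be improved. For every binary hypothesis class, the worst-case gap on series that are independent given their joint past is $\min\{1,\sqrt{d_T/(mT)}\}$, up to universal constants. Here $d_T$ is the number of points that the class can shatter in $T$ adaptive rounds. The lower bound holds for stationary series with zero discrepancy. A second construction shows that no learner has a smaller order of excess conditional risk. For real-valued classes we obtain a characterization up to logarithmic factors.

## 1 Introduction

Forecasting problems in retail, energy and transportation involve many series that react to one another. A common approach is to cut each of the $m$ series into $T$ examples and train a single model on all $mT$ of them. Kuznetsov and Mariet [13] call this a *hybrid* model. It lies between *local* models, which use one predictor per series, and *sequence-to-sequence* models, which use one example per series.

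Their guarantee [13, Theorem 6.1] has the form $\min(B_1,B_2)$. The term $B_1$ applies a Rademacher bound across the series at each time. The term $B_2$ applies the sequential bound of [14] along each series. Consider a binary class $\mathcal H$, and series that are independent given their joint past. Apart from discrepancies and logarithms, the two terms are $\sqrt{\mathrm{VC}/m}$ and $\sqrt{\mathrm{Ldim}/T}$, where $\mathrm{VC}$ and $\mathrm{Ldim}$ are the VC and Littlestone dimensions of $\mathcal H$.

Later work on pooling, such as [16, 20], treats independent series. For interacting series, the strongest tools we know of are uniform martingale laws [17], made sharp for binary classes by Alon et al. [2] and developed further in [6, 19]. Applying [2] to all $mT$ examples, and the VC bound at each time, gives the order

$$\sqrt{\frac{\min\{T\cdot\mathrm{VC},\ \mathrm{Ldim}\}}{mT}}. \tag{1.1}$$

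This leaves two questions:

- For a given class, how much does a hybrid model gain from having both many series and long histories?
- Can a learner other than empirical risk minimization gain more?

We answer both in terms of a dimension $d_T$ that increases from $\mathrm{VC}$ to $\mathrm{Ldim}$ with $T$ (Table 1). For linear threshold models, $B_1$ is optimal up to its logarithmic term, however long the history. For other classes, even (1.1) is too large by a factor of order $\sqrt T$.

*Table 1: Worst-case gap of a binary class on conditionally independent series, up to constants and truncated at 1.*

| Model | Gap | Source |
|---|---|---|
| Sequence-to-sequence | $\sqrt{d_1/m}$ | VC theory |
| Local | $\sqrt{d_T/T}$ | [2, 5], restated |
| Hybrid | $\sqrt{d_T/(mT)}$ | Theorems 4.1 and 4.2 |

The dimension $d_T$ is built from trees with several points at each node. Such trees appear in the op-ranks of model theory [8, 10], the VCL trees of [7] and the epoch trees of [1]. Our contribution is the two-sided statistical characterization. On the second question, Dawid and Tewari [9] showed that a class is learnable from a single arbitrary series exactly when $\mathrm{Ldim}$ is finite. Our results give the minimax rate for every class and every $m$.

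Section 2 describes the setting and Section 3 the quantities in our bounds. Section 4 states the main results. Section 5 compares the three kinds of model, and Section 6 treats real-valued classes. The proofs are in the appendix.

## 2 Hybrid modeling

A *panel* consists of $m$ series $Y_t(i)$, $i\in[m]$. We write $\mathcal F_t$ for their joint history up to time $t$. Each *cell* $e=(t,i)$ carries an input $X_t(i)\in\mathcal X$, which is $\mathcal F_{t-1}$-measurable, and a target $y_t(i)$, which is a function of $Y_t(i)$. In [13] the input is a window of past values, possibly with additional features. We take $\mathcal X$ countable to avoid questions of measurability.

Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$, and let $L$ be a loss with values in $[0,1]$. Define

$$\mathcal L_t(h)=\frac1m\sum_{i=1}^m\mathbb E\big[L(h(X_t(i)),y_t(i))\mid\mathcal F_{t-1}\big],\qquad \overline{\mathcal L}(h)=\frac1T\sum_{t=1}^T\mathcal L_t(h).$$

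The forecasting error of [13] is $\mathcal L_{T+1}(h)$. The empirical error $\widehat{\mathcal L}(h)$ is the average loss over the $n=mT$ cells of $[T]\times[m]$. We study the gap

$$\Phi=\sup_{h\in\mathcal H}\big|\overline{\mathcal L}(h)-\widehat{\mathcal L}(h)\big|.$$

In the *binary case*, hypotheses and targets take values $\pm1$, $|\mathcal H|\ge2$, and $L(a,y)=|a-y|/2=(1-ay)/2$.

Our lower bounds use observations of the form $Y_t(i)=(y_t(i),X_{t+1}(i))$. Each input is therefore read from the previous observation of its own series.

## 3 Correlations, non-stationarity and dimension

### 3.1 Mixing coefficients

**Definition 1.** For $I\subseteq[m]$, let $\beta_t(I)$ be the expected total variation distance between the law of $(y_t(i))_{i\in I}$ given $\mathcal F_{t-1}$ and the product of its marginals. For a partition of $[m]$ into *collections* $I_1,\dots,I_k$, put

$$\bar\beta=\frac1T\sum_{t=1}^T\sum_{j=1}^k\frac{|I_j|}m\,\beta_t(I_j).$$

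The panel is *conditionally independent* if $\beta_t([m])=0$ for all $t$.

Conditional independence allows each series to depend arbitrarily on the past of all the others. The coefficients of [13] are defined through pairs of series, but the proofs there use the joint distance, as we do. In our lower bounds the full observations within each collection are independent given the past, so both versions vanish.

### 3.2 Discrepancy

**Definition 2.** The *pooled discrepancy* is $\bar\Delta=\sup_{h\in\mathcal H}|\mathcal L_{T+1}(h)-\overline{\mathcal L}(h)|$.

It is at most the discrepancy term $\frac1T\sum_t\sup_h|\mathcal L_{T+1}(h)-\mathcal L_t(h)|$ of $B_1$. For every $h\in\mathcal H$,

$$\mathcal L_{T+1}(h)\le\widehat{\mathcal L}(h)+\bar\Delta+\Phi .$$

### 3.3 Shattering in rounds

Fix a scale $\alpha\in(0,1]$. A *query* is a pair $(x,u)\in\mathcal X\times[-1,1]$. A hypothesis $h$ answers $+1$ if $h(x)\ge u+\alpha$, answers $-1$ if $h(x)\le u-\alpha$, and otherwise gives no answer. For a class $V$, a finite indexed family $Q$ of queries and $\sigma\in\{\pm1\}^Q$, let $V_{Q,\sigma}$ be the set of $h\in V$ whose answers are $\sigma$.

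**Definition 3.** Set $d_r(\emptyset,\alpha)=-\infty$. For nonempty $V$, set $d_0(V,\alpha)=0$ and

$$d_r(V,\alpha)=\sup_Q\Big\{|Q|+\min_\sigma d_{r-1}(V_{Q,\sigma},\alpha)\Big\},$$

where $Q$ may be empty.

Equivalently, $d_r(V,\alpha)\ge D$ when some strategy asks exactly $D$ queries in at most $r$ rounds, and $V$ realizes all $2^D$ sequences of answers. The queries in a round, and their number, may depend on the answers from earlier rounds.

For a binary class one may take $u=0$, and the scale is irrelevant. A query is then a point, and we write $d_r$ for $d_r(\mathcal H,1)$.

**Proposition 1.** *The dimension $d_r(V,\alpha)$ is nondecreasing in $r$ and $V$, and subadditive in $r$. For a binary class, $d_1=\mathrm{VC}$ and*

$$\min\{r,\mathrm{Ldim}\}\le d_r\le\min\{r\cdot\mathrm{VC},\ \mathrm{Ldim}\}.$$

## 4 Generalization bounds

This section and the next concern the binary case.

**Theorem 4.1.** *For a conditionally independent panel, with probability at least $1-\delta$,*

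$$\Phi\le31\sqrt{\frac{d_T+\log(1/\delta)}{mT}}.$$

*For any panel and any partition into $k$ collections,*

$$\mathbb E\,\Phi\le44\sqrt{\frac{k\,d_T}{mT}}+\bar\beta .$$

As in [2], the proof describes a hypothesis by its values on a random set of cells. The argument of [2] spends one round on each cell, which leads to $\mathrm{Ldim}$. We must instead predict a whole time step in one round, and charge the errors to the resulting drop in $d_r$. Since this drop depends on the labels, we prove a version of the one-inclusion bound [12] in which each labeling has its own error budget (Lemma 1).

### 4.1 A matching lower bound

**Theorem 4.2.** *Let $\mathcal H$ be any binary class, let $T\ge8$, and let $k$ divide $m$. There is a strictly stationary panel, with $k$ equal collections and $\bar\beta=0$, in which every hypothesis has conditional expected loss $1/2$ at every cell, and*

$$\mathbb E\sup_{h\in\mathcal H}\big[\mathcal L_{T+1}(h)-\widehat{\mathcal L}(h)\big]\ge\frac1{31}\min\Big\{1,\sqrt{\frac{k\,d_T}{mT}}\Big\}.$$

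On this panel $\bar\Delta$ and the discrepancies in both $B_1$ and $B_2$ vanish. Theorem 4.1 is thus sharp in $\mathcal H$, $m$, $T$ and $k$ simultaneously. For $T<8$ we have $d_T\le7\,\mathrm{VC}$, and the problem is the classical one.

### 4.2 Arbitrary learners

The targets in Theorem 4.2 are pure noise, so that theorem says nothing about excess risk. The next result does. A *learner* is any rule, possibly randomized, that maps the observations up to time $T$ to a function $\hat g:\mathcal X\to[-1,1]$. The function need not belong to $\mathcal H$.

**Theorem 4.3.** *Let $\mathcal H,T,k,m$ be as in Theorem 4.2, and consider panels with $k$ equal collections and $\bar\beta=0$. For every learner:*

*(a) there is such a panel with*

$$\mathbb E\Big[\overline{\mathcal L}(\hat g)-\inf_{h\in\mathcal H}\overline{\mathcal L}(h)\Big]\ge\frac1{600}\min\Big\{1,\sqrt{\frac{k\,d_T}{mT}}\Big\};$$

*(b) there is such a panel with $\bar\Delta=0$ almost surely and*

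$$\mathbb E\Big[\mathcal L_{T+1}(\hat g)-\inf_{h\in\mathcal H}\mathcal L_{T+1}(h)\Big]\ge\frac1{600}\sqrt{\frac{\min\{k\,d_T,\ m\}}{mT}} .$$

Empirical risk minimization has excess risk at most $2\Phi$ in both settings. It is therefore minimax optimal up to constants in (a), and in (b) whenever $m\ge k\,d_T$. The latter condition holds in the high-dimensional regime $m\ge kT\cdot\mathrm{VC}$.

The proof uses two mechanisms that generate the same distribution of data. In one, the inputs follow a hidden signal. In the other, they follow a sample from the posterior of that signal. No learner can tell whether the path of the inputs reflects the signal or the noise.

## 5 Comparison to local and sequence-to-sequence models

Take $k=1$ and $m\ge\mathrm{VC}$. By Proposition 1, $\min\{d_T,T\}=\min\{\mathrm{Ldim},T\}$, which gives the local row of Table 1. Compared with using one time step per series, pooling $T$ steps reduces the worst-case gap by a factor of order

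$$\sqrt{T d_1/d_T}\in[1,\sqrt T].$$

We first evaluate this factor for a standard model.

**Proposition 2.** *Let $\mathcal H=\{x\mapsto\operatorname{sign}(w\cdot x-b)\}$. On $\mathcal X=\mathbb Q^p$,*

$$pT\le d_T\le(p+1)T.$$

*On $\mathcal X=\{0,\dots,q-1\}^p$ with $p,q\ge2$,*

$$d_T=\Theta\big(\min\{pT,\ p^2\log q\}\big).$$

With unrestricted precision, the worst-case gap is $\Theta(\sqrt{p/m})$ for every $T$. With quantized inputs it stays at that level until $T$ reaches order $p\log q$, and only then decays as $T^{-1/2}$.

Other classes exhibit all intermediate behaviors.

**Proposition 3.** *Let $\varphi$ be nondecreasing and subadditive on the positive integers, with $\varphi(r)\ge r$. There is a binary class with $\varphi(r)/2\le d_r\le2\varphi(r)$ for all $r\ge1$.*

Together with Proposition 1, this describes, up to constants, every rate that a VC class of infinite Littlestone dimension can have. For example, take $\varphi(r)=vr^a+r$ with $a\in[0,1]$. For $8\le T\le v\le m$ the gap is

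$$\Theta\big(\sqrt{v/m}\;T^{-(1-a)/2}\big).$$

All these classes have $\mathrm{VC}=\Theta(v)$ and $\mathrm{Ldim}=\infty$, so (1.1) gives only $\sqrt{v/m}$ for each of them.

## 6 Real-valued models

The scale-sensitive dimension plays the same role in regression.

**Theorem 6.1.** *Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$ be nonempty, let $n=mT$, and put*

$$R=\sup_{0<\alpha\le1}\alpha\min\Big\{1,\sqrt{d_T(\mathcal H,\alpha)/n}\Big\}.$$

*If $L$ is 1-Lipschitz in its first argument, every conditionally independent panel satisfies*

$$\mathbb E\,\Phi\le C\big(R\log^2(2n)+n^{-1/2}\big),$$

*where $C$ is a universal constant. For $L(a,y)=|a-y|/2$ and $T\ge8$, Theorems 4.2 and 4.3(a) hold for $\mathcal H$ with $k=1$ and with right-hand sides $R/31$ and $R/600$.*

## 7 Conclusion

A panel supplies $mT$ examples, but its inputs can react to the noise only $T$ times. The dimension $d_T$ measures the cost of those reactions. For every binary class, it determines the worst-case gap and the minimax excess conditional risk of hybrid models up to constants.

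Several points remain open. The real-valued bounds differ by logarithmic factors. The forecasting bound of Theorem 4.3(b) matches the upper bound only for $m\ge k\,d_T$, and we do not claim that the term $\bar\beta$ is optimal. Our lower bounds also choose the covariates freely, so better rates may hold when the inputs consist only of lagged targets.

## Appendix A: Dimension analysis

We omit the scale $\alpha$ when it is fixed.

**Proof of Proposition 1.** Monotonicity follows from the definition. We prove $d_{r+s}(V)\le d_r(V)+d_s(V)$ by induction on $r$, the case $r=0$ being trivial. Given $Q$, choose $\sigma$ minimizing $d_{r-1}(V_{Q,\sigma})$. Then

$$|Q|+d_{r-1+s}(V_{Q,\sigma})\le|Q|+d_{r-1}(V_{Q,\sigma})+d_s(V)\le d_r(V)+d_s(V).$$

For a binary class, a one-round strategy is a shattered set. Hence $d_1=\mathrm{VC}$ and $d_r\le r\cdot\mathrm{VC}$. Asking the queries of a strategy one at a time gives a Littlestone tree. Conversely, a Littlestone tree is a strategy with one query per round. ∎

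**Proof of Proposition 2.** The VC dimension is at most $p+1$, so $d_T\le(p+1)T$ in both cases.

On $\mathbb Q^p$, fix $b=1$. The value at $\lambda e_j$, for $\lambda>0$, compares $w_j$ with $1/\lambda$. Bisecting all $p$ weights in parallel gives $d_T\ge pT$.

On the grid, the Sauer–Shelah lemma gives $|\mathcal H|\le(q^p+1)^{p+1}$, and $d_T\le\log_2|\mathcal H|$. The lower bound is a parallel version of the weight search in [15]. Let the first $a=\lceil p/2\rceil$ coordinates hold the base-$q$ digits of an integer $z$, and let the others hold a unit vector $e_j$. With $b=0$, the weights

$$(1,q,\dots,q^{a-1},-\theta_1,\dots,-\theta_{\lfloor p/2\rfloor})$$

give the value $\operatorname{sign}(z-\theta_j)$. Parallel binary search for the $\theta_j$ yields $d_T\ge\lfloor p/2\rfloor\min\{T,\lfloor a\log_2q\rfloor\}$. ∎

**Proof of Proposition 3.** Put $v_j=\lfloor\varphi(j)/j\rfloor\ge1$. Let $\mathcal X$ be the disjoint union of the sets $\mathcal X_j=[v_j]\times[2^j-1]$. For each $\theta\in\{0,\dots,2^j-1\}^{v_j}$, let $\mathcal H_j$ contain the function that equals $+1$ exactly at the points $(a,z)\in\mathcal X_j$ with $z\le\theta_a$.

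The class $\mathcal H_j$ has VC dimension $v_j$ and size $2^{jv_j}$. These facts and parallel binary search give $d_r(\mathcal H_j)=v_j\min\{r,j\}$. For $\mathcal H=\bigcup_j\mathcal H_j$ we obtain $d_r\ge rv_r\ge\varphi(r)/2$.

For the upper bound, take a strategy all of whose answer sequences are realized, and consider its first nonempty round. The all-plus answer is realized, so these queries lie in a single $\mathcal X_j$. They are shattered by $\mathcal H_j$, so there are at most $v_j$ of them. After the all-plus answer, only members of $\mathcal H_j$ remain. Thus

$$d_r\le\sup_jv_j\min\{r,j+1\}.$$

For $j<r$, the term is at most $2\varphi(j)\le2\varphi(r)$. For $j\ge r$, it is at most $\frac rj\lceil j/r\rceil\varphi(r)\le2\varphi(r)$. ∎

## Appendix B: Generalization bounds

### B.1 Prediction within one round

Fix a scale, an integer $r\ge1$ and a nonempty class $V$ with $d_r(V)<\infty$. For a finite family $Q$ of queries, define the *drop* of $\sigma\in\{\pm1\}^Q$ by

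$$\kappa_Q(\sigma)=d_r(V)-d_{r-1}(V_{Q,\sigma})\in\{0,1,\dots\}\cup\{\infty\}.$$

If $h$ answers all of $Q$, we write $\kappa_Q(h)$ for the drop of its answers.

**Lemma 1.** *(i) There is a bijection $A_Q$ from $\{\pm1\}^Q$ to the subsets of $Q$ with $|A_Q(\sigma)|\le\kappa_Q(\sigma)$.*

*(ii) The edges of the cube $\{\pm1\}^Q$ can be oriented so that each $\sigma$ has out-degree at most $\kappa_Q(\sigma)$.*

*Proof.* We first show that the set $\{\kappa_Q\le j\}$ has VC dimension at most $j$. Suppose it shatters $B\subseteq Q$. By monotonicity, $d_{r-1}(V_{B,\tau})\ge d_r(V)-j$ for every $\tau\in\{\pm1\}^B$. Definition 3 then gives $d_r(V)\ge|B|+d_r(V)-j$, so $|B|\le j$. The same property holds for $\kappa=\min\{\kappa_Q,|Q|\}$.

(i) By the Sauer–Shelah lemma, $|\{\kappa\le j\}|\le\sum_{i\le j}\binom{|Q|}i$. List the vertices in order of $\kappa$, list the subsets in order of size, and match the two lists.

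(ii) For $U\subseteq\{\pm1\}^Q$, let $E(U)$ be the number of edges inside $U$. We claim that

$$E(U)\le\sum_{\sigma\in U}\kappa(\sigma). \tag{B.1}$$

The *shift* of a set in coordinate $z$ changes that coordinate from $+1$ to $-1$ in each member, unless the result is already a member. Shifting preserves cardinality, does not increase the VC dimension, and does not decrease the number of internal edges [11]. It also preserves inclusions. Indeed, on each edge in direction $z$, the result depends only on how many endpoints the set contains, and grows with that number.

Let $U_j=U\cap\{\kappa\le j\}$, so that $U_{|Q|}=U$. Apply the same shifts to all the $U_j$ until none can change. This terminates, since each change lowers the total number of plus signs. The resulting sets $U_j^*\subseteq U^*$ are downward closed, and $U_j^*$ has VC dimension at most $j$. Hence each member of $U_j^*$ has at most $j$ plus signs. Writing $|\sigma|$ for the number of plus signs,

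$$E(U)\le E(U^*)=\sum_{\sigma\in U^*}|\sigma|=\sum_{j\ge0}\#\{\sigma\in U^*:|\sigma|>j\}\le\sum_{j\ge0}(|U|-|U_j|)=\sum_{\sigma\in U}\kappa(\sigma).$$

Now make $\kappa(\sigma)$ copies of each vertex $\sigma$. By (B.1) and Hall's theorem, the edges can be matched to distinct copies of their endpoints. Orient each edge away from its matched endpoint. ∎

Fix one bijection and one orientation for each $(V,r,Q)$. Given answers on a family $B$ and a query $z\notin B$, we *predict* the answer to $z$ as in [12]. Take the edge of $\{\pm1\}^{B\cup\{z\}}$ whose endpoints agree with the given answers, and output the $z$-coordinate of its head. If $h\in V$ answers all of $Q$, Lemma 1 gives

$$\#\{z\in Q:\ h\text{'s answer to }z\text{ is mispredicted from }Q\setminus\{z\}\}\le\kappa_Q(h). \tag{B.2}$$

### B.2 Describing a hypothesis

Call an array indexed by the cells *predictable* if its entries at time $t$ are a fixed function of the inputs up to time $t$. Let $\mathcal H$ be binary, with $d=d_T<\infty$.

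**Lemma 2.** *There are predictable $\pm1$ arrays $g^{S,c}$, indexed by sets of cells $c\subseteq S$, with the following property. For every realization of the inputs and every $h\in\mathcal H$, one can choose $c(S)\subseteq S$ with $|c(S)|\le d$ such that*

$$\mathbb E_S\,\#\{e:g^{S,c(S)}_e\ne h(X_e)\}\le\frac{1-\varepsilon}{\varepsilon}\,d$$

*when $S$ contains each cell independently with probability $\varepsilon\in(0,1]$.*

*Proof.* Let $S_t$ and $c_t$ be the parts of $S$ and $c$ at time $t$. Identify each cell with the query given by its input. Start from $V_0=\mathcal H$. At time $t$, use Section B.1 with $V=V_{t-1}$ and $r=T-t+1$:

1. On $S_t$, output $\sigma_t=A_{S_t}^{-1}(c_t)$.
2. At every other cell of time $t$, output the prediction from $\sigma_t$.
3. Set $V_t=(V_{t-1})_{S_t,\sigma_t}$.

If $V_t$ becomes empty, output $+1$ from then on. This defines a predictable array.

Given $h$, choose each $c_t$ so that $\sigma_t$ agrees with $h$. Then $h\in V_t$ for all $t$, and the drops telescope:

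$$|c(S)|\le\sum_t\kappa_{S_t}(h)=d_T(\mathcal H)-d_0(V_T)=d. \tag{B.3}$$

Condition on $S_1,\dots,S_{t-1}$, which fixes $V_{t-1}$. For a set $B$ of cells at time $t$ and $z\in B$, let $\mathrm{err}(B,z)$ indicate that $h$'s answer to $z$ is mispredicted from $B\setminus\{z\}$. The expected number of errors at time $t$ is

$$\sum_B\sum_{z\in B}\Pr(S_t=B\setminus\{z\})\,\mathrm{err}(B,z)=\frac{1-\varepsilon}\varepsilon\sum_B\Pr(S_t=B)\sum_{z\in B}\mathrm{err}(B,z).$$

By (B.2), this is at most $\frac{1-\varepsilon}\varepsilon\,\mathbb E\,\kappa_{S_t}(h)$. Sum over $t$ and apply (B.3). ∎

### B.3 Proof of Theorem 4.1

We chain over the sampling rate, using averaged exponential moments in the spirit of [4]. Since $\Phi\le1$, we may assume $1\le d\le n$.

*Conditionally independent panels.* For $e=(t,i)$, let $\xi_e=y_e-\mathbb E[y_e\mid\mathcal F_{t-1}]$. Then

$$\overline{\mathcal L}(h)-\widehat{\mathcal L}(h)=\frac{\langle\xi,h(X)\rangle}{2n}.$$

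Order the cells by time and then by series. By conditional independence, the $\xi_e$ are martingale differences, each with conditional range of length at most 2. For every predictable array $v$ and every real $\lambda$, Hoeffding's lemma gives

$$\mathbb E\exp\big(\lambda\langle\xi,v\rangle-\lambda^2\|v\|_2^2/2\big)\le1. \tag{B.4}$$

Let $J=\lfloor\log_2(n/d)\rfloor$. For $0\le j\le J$, draw a set $S^j$ of cells at rate $2^{-j}$, independently of the panel. Let $N_j$ be the number of its subsets of size at most $d$. Write $a=J-j$, so that $d\le n2^{-j}<2^{a+1}d$. Then

$$\mathbb E_S\log N_j\le\log\sum_{i\le d}\binom ni2^{-ji}\le d\log\frac{en2^{-j}}d\le(a+2)d. \tag{B.5}$$

For subsets $c\subseteq S^j$ and $c'\subseteq S^{j+1}$ of size at most $d$, put $v_j^{c,c'}=g^{S^j,c}-g^{S^{j+1},c'}$. At level $J+1$ we use only the zero array, with $N_{J+1}=1$. For deterministic $\lambda_j>0$, define

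$$W_j^\pm=\mathbb E_S\Big[\frac1{N_jN_{j+1}}\sum_{c,c'}\exp\Big(\pm\lambda_j\langle\xi,v_j^{c,c'}\rangle-\frac{\lambda_j^2}2\|v_j^{c,c'}\|_2^2\Big)\Big].$$

By (B.4), $\mathbb EW_j^\pm\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $W_j^\pm\le2^{a+2}/\delta$ for all $j$ and both signs. We work on this event.

Fix any $h$, and let $v_j$ be the array obtained with $c=c(S^j)$ and $c'=c(S^{j+1})$ from Lemma 2. At rate 1 that lemma reproduces $h$ exactly, so $h(X)=\sum_j\mathbb E_Sv_j$. For $j<J$ it also gives

$$\mathbb E_S\|v_j\|_2^2\le4d(2^j+2^{j+1})\le12n2^{-a}.$$

The final bound holds for $j=J$ too, since $\|v_J\|_2^2=n$.

Let $K=d+\log(1/\delta)$. Keep only the term corresponding to $v_j$ in $W_j^\pm$, and apply Jensen's inequality and (B.5):

$$\lambda_j|\langle\xi,\mathbb E_Sv_j\rangle|\le6\lambda_j^2n2^{-a}+2(a+2)d+\log\frac{2^{a+2}}\delta\le6\lambda_j^2n2^{-a}+3(a+2)K.$$

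Choose $\lambda_j^2=(a+2)K2^a/(2n)$, which does not depend on $h$. Summing over $j$,

$$|\langle\xi,h(X)\rangle|\le\sqrt{72nK}\sum_{a\ge0}2^{-a/2}\sqrt{a+2}.$$

By Cauchy–Schwarz, the series is at most $(2+\sqrt2)\sqrt{3+\sqrt2}<7.2$. Hence $\Phi\le31\sqrt{K/n}$. Integrating the tail gives $\mathbb E\Phi^2\le31^2(d+1)/n$, and so $\mathbb E\Phi\le44\sqrt{d/n}$.

*General panels.* The argument above works in any filtration in which the inputs are known one step ahead and the targets are conditionally independent.

Fix a collection $I_j$. At each time $t$, use fresh randomness to couple its targets maximally with a vector drawn from the product of their conditional marginals. The two vectors differ with probability $\beta_t(I_j)$. Keep the original inputs, and enlarge the filtration by the auxiliary randomness.

The new targets are conditionally independent and have the same conditional risks. The empirical error on $I_j$ changes, uniformly in $h$, by at most the fraction of times at which the two vectors differ. Therefore

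$$\mathbb E\Phi\le\sum_j\frac{|I_j|}m\,44\sqrt{\frac d{|I_j|T}}+\bar\beta\le44\sqrt{\frac{kd}{mT}}+\bar\beta. \qquad ∎$$

## Appendix C: Lower bounds

It suffices to treat $k=1$. For general $k$, construct a panel of $m/k$ series and let each collection be an identical copy of it. This changes none of the errors and gives the learner no further information.

We work at an arbitrary scale $\alpha$ with $d_T(\mathcal H,\alpha)\ge1$, so that the proofs also cover Theorem 6.1. The binary case is $\alpha=1$. All targets are signs, so $L(a,y)=(1-ay)/2$ for $a\in[-1,1]$.

### C.1 Embedding a strategy in a panel

Let $r=\lfloor T/8\rfloor$ and $\tau=\lfloor T/2\rfloor$. Since $T\le15r$, Proposition 1 gives $d_r(\mathcal H,\alpha)\ge d_T(\mathcal H,\alpha)/15$. Put

$$D=\min\{d_r(\mathcal H,\alpha),\lfloor n/4\rfloor\},\qquad\rho=\Big\lfloor\frac n{4D}\Big\rfloor .$$

Then

$$D\ge\frac{\min\{d_T(\mathcal H,\alpha),n\}}{15},\qquad\rho\ge\frac n{8D}. \tag{C.1}$$

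Fix an $r$-round strategy with $D$ queries, all of whose answer sequences are realized. Along the answer sequence $\pi\in\{\pm1\}^D$, its $j$-th query $(x_j,u_j)$ depends only on $\pi_1,\dots,\pi_{j-1}$. Some $h_\pi\in\mathcal H$ satisfies

$$\pi_j\big(h_\pi(x_j)-u_j\big)\ge\alpha\quad\text{for all }j. \tag{C.2}$$

Give query $j$ a block of $\rho$ cells with input $x_j$, and denote their targets by $w_j\in\{\pm1\}^\rho$. The answer $\pi_j$ will be a function of $w_j$ and of fixed parameters of the panel.

A round with $q$ queries occupies $\lceil q\rho/m\rceil$ consecutive time steps and is followed by one idle step. Unused cells have a fixed input and take their targets from an independent array of fair signs. The total number of steps is at most $D\rho/m+2r\le T/2$, so the schedule fits in $\tau$ steps.

Because of the idle steps, the inputs at time $t+1$ are determined by time $t-1$. Hence the observations $Y_t(i)=(y_t(i),X_{t+1}(i))$ are independent given the past whenever the targets are.

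### C.2 Proof of Theorem 4.2

We follow the majority argument of [5]. Let all entries of the $w_j$ be independent fair signs. Let $Z_j$ be the sum of the entries of $w_j$, and let $\pi_j=\operatorname{sign}(Z_j)$, with ties sent to $+1$.

Concatenate independent copies of this $\tau$-step cycle over all integer times. Shift time by a uniform phase, and record the position within the cycle in each observation. The resulting panel is strictly stationary. Given the past, its targets are independent fair signs, so every conditional expected loss is $1/2$.

The times $1,\dots,T$ contain a complete cycle. Take $\pi$ from the first one. Other cycles and unused cells contribute zero to $\mathbb E\sum_ey_eh_\pi(X_e)$, since each of their targets is a fair sign independent of $\pi$ and of its own input. Also $\mathbb E[Z_ju_j]=0$. By (C.2) and Khintchine's inequality $\mathbb E|Z_j|\ge\sqrt{\rho/2}$,

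$$\mathbb E\big[\mathcal L_{T+1}(h_\pi)-\widehat{\mathcal L}(h_\pi)\big]=\frac1{2n}\sum_j\mathbb E[Z_jh_\pi(x_j)]\ge\frac{\alpha D}{2n}\sqrt{\frac\rho2}\ge\frac\alpha8\sqrt{\frac Dn}.$$

The theorem follows from (C.1) and $8\sqrt{15}<31$. ∎

### C.3 Proof of Theorem 4.3

*The panels.* Let $\gamma=1/(3\sqrt\rho)$, and let $P_\pm$ be the law of $\rho$ independent signs with mean $\pm\gamma$. A panel is specified by parameters $b\in\{0,1\}$, $\theta\in\{\pm1\}^D$ and $U\in[0,1]^D$.

During the first $\tau$ steps, run the schedule with independent blocks $w_j\sim P_{\theta_j}$. Put

$$M_j=\frac{P_+(w_j)-P_-(w_j)}{P_+(w_j)+P_-(w_j)},$$

and choose the answers as follows:

- If $b=1$, set $\pi_j=\theta_j$.
- If $b=0$, set $\pi_j=+1$ exactly when $U_j\le(1+M_j)/2$.

During the next $\tau$ steps, repeat the same inputs. The cells of query $j$ now receive fresh independent targets with mean $-\gamma(\pi_j+M_j)/2$. All remaining cells are unused.

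For each value of the parameters, the panel is conditionally independent. For every function $g:\mathcal X\to[-1,1]$,

$$\overline{\mathcal L}(g)=\frac12-\frac{\gamma\rho}{2n}\sum_{j=1}^Ds_j\,g(x_j),\qquad s_j=\theta_j-\frac{\pi_j+M_j}2. \tag{C.3}$$

Draw $b,\theta,U$ independently and uniformly. It suffices to bound the excess risk averaged over this prior.

*Every learner has expected risk $1/2$.* The posterior mean of $\theta_j$ given $w=(w_1,\dots,w_D)$ is $M_j$. When $b=0$, the vector $\pi$ is an independent draw from the posterior of $\theta$. Hence $(w,\pi)$ has the same law for both values of $b$; this is the identity behind posterior sampling [18]. Thus $b$ is independent of $(w,\pi)$, and

$$\mathbb E[\theta_j\mid w,\pi]=\tfrac12\pi_j+\tfrac12M_j,\qquad\text{so}\qquad\mathbb E[s_j\mid w,\pi]=0.$$

The points $x_j$, all observations and the output $\hat g$ are generated from $(w,\pi)$ using independent randomness. Therefore $\mathbb E[s_j\hat g(x_j)]=0$, and $\mathbb E\,\overline{\mathcal L}(\hat g)=1/2$.

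*Some hypothesis does better.* Given $b$, the triples $(\theta_j,w_j,\pi_j)$ are independent, and each has a law invariant under a change of all its signs. So, given $b$, the variable $s_j$ has mean zero and is independent of $(x_j,u_j)$.

If $b=0$, any fixed $h_0\in\mathcal H$ therefore has expected risk $1/2$.

If $b=1$, then $s_j=\pi_j(1-\pi_jM_j)/2$. By (C.2),

$$\mathbb E[s_jh_\pi(x_j)\mid b=1]=\mathbb E[s_j(h_\pi(x_j)-u_j)\mid b=1]\ge\frac\alpha2\big(1-\mathbb E|M_j|\big).$$

Here $\mathbb E|M_j|$ equals the total variation distance between $P_+$ and $P_-$. Each of these laws has relative entropy at most $\rho\gamma^2=1/9$ with respect to the uniform law. Pinsker's inequality gives $\mathbb E|M_j|\le2/\sqrt{18}<1/2$.

Using $h_0$ when $b=0$ and $h_\pi$ when $b=1$, we obtain

$$\mathbb E\Big[\overline{\mathcal L}(\hat g)-\inf_h\overline{\mathcal L}(h)\Big]\ge\frac{\gamma\rho}{2n}\cdot\frac{\alpha D}8=\frac{\alpha D\sqrt\rho}{48n}\ge\frac{\alpha}{48\sqrt8}\sqrt{\frac Dn}. \tag{C.4}$$

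Part (a) follows from (C.1) and $48\sqrt{120}<600$.

*Forecasting.* For part (b), use instead $D=\min\{d_r(\mathcal H,\alpha),m\}$. This is at most $n/4$, so the construction is unchanged.

At time $T+1$, assign the input $x_j$ to $\nu=\lfloor m/D\rfloor$ series for each $j$. Give these cells independent targets with mean

$$\mu_j=\frac{\gamma\rho m}{n\nu}\,s_j,$$

and leave the other cells unused. This is a valid mean, since $|s_j|\le2$ and $m/\nu\le2D$ give $|\mu_j|\le4\gamma\rho D/n\le\gamma$.

By (C.3), $\mathcal L_{T+1}(g)=\overline{\mathcal L}(g)$ for every $g$, so $\bar\Delta=0$. The new inputs are functions of $\pi$, and the learner does not see the new targets. Thus (C.4) still holds, now with $D\ge\min\{d_T(\mathcal H,\alpha),m\}/15$. ∎

## Appendix D: Bounds for real-valued models

The lower bounds in Theorem 6.1 follow from Appendix C, with $\alpha$ chosen to nearly attain the supremum defining $R$. For the upper bound we boost the predictor of Section B.1, adapting the compression argument for partial classes in [3]. The letter $C$ denotes universal constants.

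**Lemma 3.** *Let $1/n\le\alpha\le1$ and $d=d_T(\mathcal H,\alpha)<\infty$. There is a family $G$ of predictable $[-1,1]$-valued arrays, with $\log|G|\le Cd\log^2(2n)$, such that for every realization of the inputs and every $h\in\mathcal H$, some $g\in G$ satisfies $\|g-h(X)\|_\infty\le3\alpha$.*

*Proof.* At time $t$, consider the queries $(X_t(i),u)$ with $u\in\alpha\mathbb Z\cap[-1,1]$, indexed by $(t,i,u)$. There are at most $3n^2$ of them over all times. We encode the answers of $h$ in a short message.

Start from $V_0=\mathcal H$. At time $t$, use Section B.1 with $V=V_{t-1}$ and $r=T-t+1$. Let $Q$ be the family of queries at time $t$ that $h$ answers. Let $s_t$ be the least integer $s\ge0$ such that

$$\kappa_B(h)\le s\quad\text{for all }B\subseteq Q\text{ with }|B|\le3s+1.$$

It exists because all these drops are at most $d$. By minimality, some $B_t\subseteq Q$ has $|B_t|\le3s_t$ and $\kappa_{B_t}(h)\ge s_t$. (If $s_t=0$, take $B_t=\emptyset$.) Let $V_t$ consist of the members of $V_{t-1}$ that give the same answers as $h$ on $B_t$. The drops telescope, so $\sum_ts_t\le d$.

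Suppose $Q$ is nonempty. Draw $3s_t+1$ queries independently from any distribution on $Q$. Predict the last answer from the others, copying it if that query has already occurred. By (B.2) and exchangeability, the error probability is at most $s_t/(3s_t+1)<1/3$.

By the minimax theorem, there is a distribution on subfamilies of $Q$ of size at most $3s_t$ under which each fixed query of $Q$ is mispredicted with probability at most $1/3$. Let $\ell=\lceil18\log(3n^2)\rceil+1$. By Hoeffding's inequality and a union bound, there are $\ell$ such subfamilies whose strict majority is correct on all of $Q$.

The message at time $t$ lists $B_t$ and these $\ell$ subfamilies, with their answers, each padded with blanks to length $3s_t$. If $Q$ is empty, the lists are blank. Each symbol carries its time, so the alphabet has at most $7n^2$ symbols. The whole message has length at most $3d(\ell+1)$. There are therefore at most $(8n^2)^{3d(\ell+1)}$ messages.

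From a message and the inputs up to time $t$, one can compute $V_{t-1}$ and a majority sign for every query at time $t$. At each cell, output a value in $[-1,1]$ none of whose answers contradicts these signs. Output $0$ if any step is undefined. This defines one predictable array per message.

For the message of $h$, the value $h(X_t(i))$ is itself admissible. Two admissible values differ by less than $3\alpha$, since otherwise they would give opposite answers at some grid point. ∎

**Proof of the upper bound in Theorem 6.1.** Let $\eta=R+n^{-1/2}$. We may assume $\eta<1$. Let $\alpha_j=2^{-j}$, and let $J$ be the largest index with $\alpha_J>\eta$. Then $J\le\log_2n$ and $\alpha_J\le2\eta$.

For $j\le J$ we have $\alpha_j>R$, so the definition of $R$ forces $d_T(\mathcal H,\alpha_j)\le nR^2/\alpha_j^2$. Lemma 3 gives families $G_j$ at scale $\alpha_j$ with

$$\log|G_j|\le CnR^2\alpha_j^{-2}\log^2(2n).$$

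Put $G_{-1}=\{0\}$. For a predictable array $g$, define

$$Z(g)=\sum_{e=(t,i)}\Big(\mathbb E[L(g_e,y_e)\mid\mathcal F_{t-1}]-L(g_e,y_e)\Big).$$

For $g\in G_j$ and $g'\in G_{j-1}$, let $\tilde g$ be $g$ clipped coordinatewise to within $9\alpha_j$ of $g'$. This array is predictable. By conditional independence and the Lipschitz property, $Z(\tilde g)-Z(g')$ is a sum of $n$ martingale differences bounded by $18\alpha_j$. The Azuma–Hoeffding inequality gives

$$\mathbb E\max_{g,g'}|Z(\tilde g)-Z(g')|\le C\alpha_j\sqrt{n\log(2|G_j||G_{j-1}|)}\le C\big(\alpha_j\sqrt n+nR\log(2n)\big).$$

On the realized inputs, successive approximations of any $h$ differ by at most $3\alpha_j+6\alpha_j$, so clipping leaves them unchanged. Replacing $h$ by its last approximation changes $Z$ by at most $6\alpha_Jn\le12\eta n$. Finally, $\mathbb E|Z(0)|\le\sqrt n$. Summing over $j\le J$ and dividing by $n$ gives

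$$\mathbb E\,\Phi\le C\big(R\log^2(2n)+n^{-1/2}\big). \qquad ∎$$
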